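# Bayesian Optimization with Expected Improvement: Random Grid Search Is Not Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) selects each query by maximizing an acquisition function, often over a fresh set of random candidates. Kim, Liu and Chen proved that $t$ candidates in round $t$ preserve the sublinear regret of GP-UCB and GP-TS, and suggested that their analysis extends to other acquisition functions. We show that it fails for expected improvement (EI), in settings where exactly maximized EI has sublinear regret. For a Matérn kernel with smoothness $\nu\ge2$ in dimension $d$ and grids of size $t^a$ with $a\ge1$, there is a sharp threshold $a^*=d^2/(4\nu+2d)$. Above it the regret is sublinear. Below it the regret is linear, even for an affine objective, and also on average under a correctly specified Gaussian process prior. Whenever the grid is the dominant source of error, we determine the worst-case regret up to logarithmic factors: EI multiplies the usual discretization cost by the square root of the maximum information gain. Adding one candidate, the incumbent, removes this factor.

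## 1 Introduction

Bayesian optimization searches for the maximum of an expensive black-box function $f$. It fits a Gaussian process (GP) to the observations, builds an acquisition function $\alpha_t$, and queries
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\alpha_t(x).$$
Common choices are the upper confidence bound (UCB), Thompson sampling (TS), probability of improvement (PI) and expected improvement [9]. The inner maximization is nonconvex, and implementations solve it only approximately.

### 1.1 Random Grid Search beyond UCB and TS

Kim, Liu and Chen [10] analyzed the simplest solver: in round $t$, draw $t$ new uniform points and keep the one with the largest acquisition value. For GP-UCB and GP-TS, they showed that this adds only $\tilde{\mathcal O}(T^{1-1/d})$ to the regret bound. They also state that the analysis extends to other acquisition functions, pointing out that PI and max-value entropy search (MES) can be written as UCB rules. This leads to our question.

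> If an acquisition function has sublinear regret under exact maximization, how large must a random grid be to preserve that property?

For EI, the answer can be nearly $t^{d/2}$. The intuition is as follows. The incumbent benefits from all earlier grids, so it is usually better than every point of the current grid. EI ranks such points mainly by their gap to the incumbent divided by their posterior standard deviation. Frequent sampling near the maximizer makes the standard deviation there so small that even a small gap gives a large ratio. EI then prefers distant points, although they are known to be poor.

### 1.2 Related Works

**Inexact acquisition maximization.** Chowdhury and Gopalan [4] analyzed GP-TS on grids of size $t^{2d}$, which [10] reduced to $t$. Liu [11] determined the sharp cost of solver errors for noiseless GP-UCB at $\nu=d$. In these results, vanishing solver errors of the stated size preserve sublinear regret. We know of no earlier regret analysis of EI on random grids.

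**Expected improvement with an exact solver.** Exact EI has sublinear regret for noiseless evaluations with a positive nugget [17], and in the noisy Bayesian model under a Lipschitz assumption [18]. Versions with inflated variance have been studied for noisy objectives in a reproducing kernel Hilbert space (RKHS) [15, 20]. With zero nugget and no noise, exact EI can already have linear regret [17; 11, Theorem 2]. Liu's proof compares gaps with standard deviations and counts visits near the maximizer, and the last step of our lower bound is of the same kind. Our setting has a positive nugget, so the solver alone causes the failure, and its size depends on the grid. For finitely many arms, Ryzhov [13] showed that EI balances these ratios among suboptimal arms while almost always sampling the best arm. A fresh grid takes that last option away.

**Techniques.** We use Bull's comparison between EI and the true improvement [3], and the variance floor and telescoping arguments of [17, 18]. Local information gain bounds and bump-function variance bounds appear in [8, 19].

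| Acquisition | Exact solver | Random grid of size $t^a$ |
|---|---|---|
| UCB | $T^{1-\theta}$ [4] | $T^{1-\theta}+T^{1-a/d}$ [10] |
| EI | $T^{1-\theta}$ [17] | $T^{1-(a-a^*)_+/d}$, tight (this paper) |
| EI with the incumbent added | $T^{1-\theta}$ [17] | $T^{1-\theta}+T^{1-(a+\theta)/(d+1)}$ (this paper) |

*Table 1: Regret bounds, up to logarithmic factors, for noiseless evaluations with a positive nugget. Here $\theta=\nu/(2\nu+d)$ and $1\le a<d/2$.*

### 1.3 Our Contributions

- We prove that random grid EI has linear regret when $1\le a<a^*$, in both the RKHS and the Bayesian model. With the Matérn-5/2 kernel and linearly growing grids, this happens in every dimension $d\ge5$, for noiseless RKHS objectives and for noisy GP sample paths.
- We prove matching upper and lower bounds in the RKHS model. The cost of the grid is $\sqrt{\gamma_T}\,T^{1-a/d}$, capped at $T$. The same bounds hold for PI and MES supplied with the true maximum value.
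- We show that adding the incumbent to the grid repairs EI. When discretization dominates, the resulting regret is lower than any rule confined to the fresh grids can guarantee.

## 2 Preliminaries

### 2.1 Problem Setup and Notations

Let $\mathcal X=[0,1]^d$, and let $|\cdot|$ be the maximum norm. The objective $f$ has maximum $f^*=f(x^*)$ and gap $\Delta(x)=f^*-f(x)$. We observe $y_t=f(x_t)+\epsilon_t$, and the cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

**Assumption 1.** The kernel $k$ is Matérn with smoothness $\nu\ge2$, a fixed length scale, and $k(x,x)=1$.

**Assumption 2.** The grid $\mathcal X_t$ consists of $n_t=\Theta(t^a)$ independent uniform points of $\mathcal X$, where $a\ge0$. It is independent of $f$ and of the past.

The case $a=1$ is the setting of [10]. For a fixed nugget $\tau>0$, the posterior mean and variance are
$$\mu_t(x)=k_t(x)^\top(K_t+\tau I)^{-1}Y_t,\qquad \sigma_t^2(x)=1-k_t(x)^\top(K_t+\tau I)^{-1}k_t(x),$$
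where $k_t(x)=(k(x_i,x))_{i\le t}$, $K_t=(k(x_i,x_j))_{i,j\le t}$ and $Y_t=(y_i)_{i\le t}$. The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+K_T/\tau)$ over all designs. Put
$$\theta=\frac{\nu}{2\nu+d},\qquad a^*=d\Big(\frac12-\theta\Big)=\frac{d^2}{4\nu+2d}.$$
Up to logarithmic factors, $\sqrt{\gamma_T}$ has order $T^{1/2-\theta}=T^{a^*/d}$ (see [7]). Our proofs use only the upper bound, which is part of Lemma 12.

Constants $c,C>0$ may change from line to line and depend on all fixed parameters, but not on $t$ or $T$. The notation $\tilde{\mathcal O}$ hides powers of $\log T$. We consider two models.

*RKHS model.* Here $\|f\|_{\mathcal H_k}\le B$ and the noise is conditionally $R$-sub-Gaussian, with $R\ge0$. Let $\beta_t=B+R\sqrt{2(\gamma_{t-1}+\log(1/\delta))/\tau}$. The event
$$\mathcal E=\{|f(x)-\mu_{t-1}(x)|\le\beta_t\sigma_{t-1}(x)\text{ for all }x\in\mathcal X,\ t\ge1\}$$
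has probability at least $1-\delta$ [1, 4], and it always holds when $R=0$.

*Bayesian model.* Here $f\sim\mathcal{GP}(0,k)$ and the noise is independent $N(0,\tau)$.

Our RKHS lower bounds are stated in the range where the exact-solver bound $\beta_T\sqrt{T\gamma_T}$ is sublinear.

**Assumption 3.** Either $R=0$ or $\nu>d/2$.

### 2.2 GP-EI and GP-PI Algorithms

*Random grid GP-EI* starts at the first point of $\mathcal X_1$. For $t\ge2$ it maximizes
$$\alpha_t(x)=\mathbb E_{Z\sim N(0,1)}\big(\mu_{t-1}(x)+\omega_t\sigma_{t-1}(x)Z-\xi_t\big)_+$$
over $\mathcal X_t$, breaking ties by a fixed rule.

We allow the three usual incumbents. The first two are $\xi_t=\mu_{t-1}(x_t^+)$, where $x_t^+$ maximizes $\mu_{t-1}$ either over the past queries or over $\mathcal X$. The third, allowed when $R=0$, is the best observation $\xi_t=f(x_t^+)=\max_{i<t}f(x_i)$.

In the Bayesian model we take $\omega_t=1$, which is the standard algorithm. In the RKHS model we take $\omega_t=\omega\beta_t$ for any fixed $\omega>0$. For $R=0$ this again includes the standard algorithm. For $R>0$ it is the variance inflation that GP-TS uses in [4, 10].

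*Random grid GP-PI*, considered in the RKHS model, sets $\xi_t=f^*$ and minimizes $(f^*-\mu_{t-1})/\sigma_{t-1}$ over $\mathcal X_t$. MES selects the same point when it is given the true maximum value [21].

## 3 Regret bounds under random grid search

### 3.1 Linear Regret

We begin with a single fixed objective. All proofs are in Appendix A.

**Theorem 4.** *In the RKHS model under Assumptions 1–3, suppose that $c_0|x-x^*|^q\le\Delta(x)\le C_0|x-x^*|^q$ on $\mathcal X$, with $c_0>0$ and $0<q<d\theta$. If $1\le a<a^*/q$, then almost surely on $\mathcal E$, random grid GP-EI and GP-PI satisfy*
$$\limsup_{T\to\infty}\frac{\#\{t\le T:\Delta(x_t)\le\rho\}}{T}\le C\rho^{\,d/q-1/\theta}\qquad\text{for every }\rho>0.$$
*In particular, $\liminf_{T\to\infty}R_T/T>0$.*

The exponent of $\rho$ is positive, so only a vanishing fraction of the queries approach the maximizer.

The case $q=1$ includes every affine function whose coefficients are all nonzero. Here the condition $q<d\theta$ is automatic: $a^*>1$ forces $d\ge5$, and then $1/\theta\le2+d/2<d$. The case $q=2$ includes a unique interior maximizer with negative definite Hessian. For example, it applies with $R=0$, $a=1$, $\nu=7/2$ and $d\ge10$.

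The failure persists for standard EI with noisy data and a correct prior.

**Theorem 5.** *In the Bayesian model under Assumptions 1 and 2, if $1\le a<a^*$, then random grid GP-EI satisfies $\liminf_{T\to\infty}\mathbb E[R_T]/T>0$.*

### 3.2 Matching Upper and Lower Bounds

The next two theorems quantify the loss for larger grids as well.

**Theorem 6.** *In the RKHS model under Assumptions 1 and 2, with probability at least $1-2\delta$, random grid GP-EI and GP-PI satisfy*
$$R_T=\tilde{\mathcal O}\big(\beta_T\sqrt{T\gamma_T}+\sqrt{\gamma_T}\,T^{1-a/d}\big).$$

Let $\bar a=d/2$ if $R=0$, and $\bar a=d\theta$ if $R>0$. Assumption 3 gives $a^*<\bar a$. For $a\ge\bar a$, Theorem 6 has the order of the exact-solver bound. For smaller $a$ the second term dominates, and it is attained.

**Theorem 7.** *In the RKHS model under Assumptions 1–3, let $1\le a<\bar a$. For every large $T$ there is an objective $f\ge0$ with $\|f\|_{\mathcal H_k}\le B$ on which random grid GP-EI and GP-PI each satisfy*
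$$R_T\ge c\,\frac{T^{1-(a-a^*)_+/d}}{(\log T)^2}$$
*with probability at least $1-\delta-o(1)$.*

**Remark 8.** Under Assumption 3, the worst-case regret is sublinear for $a>a^*$ and linear for $1\le a<a^*$. With $R=0$ and $\nu=5/2$, a linearly growing grid is therefore sufficient exactly when $d\le4$. In dimension 11, that of the tuning task in [10], the critical grid size is $t^{121/32}\approx t^{3.8}$.

**Remark 9.** GP-PI on a grid is still a UCB rule, with multiplier $\min_{\mathcal X_t}(f^*-\mu_{t-1})/\sigma_{t-1}$. Under exact maximization this multiplier is at most $\beta_t$ on $\mathcal E$. On a grid it can be polynomially larger, which is why the reduction to UCB does not transfer the guarantee of [10]. Our results depend only on how the candidates are ranked, so they also apply to the logarithm of EI [2].

## 4 Repairing random grid search with one candidate

Placing candidates near the incumbent is an established heuristic [12, 5]. The incumbent itself is enough to restore the guarantee. Write
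$$A_T=\beta_T\sqrt{T\gamma_T},\qquad H_T=\sum_{t\le T}n_t^{-1/d}.$$

**Theorem 10.** *In the RKHS model under Assumptions 1 and 2, let GP-EI maximize $\alpha_t$ over $\mathcal X_t\cup\{x_t^+\}$. With probability at least $1-2\delta$,*
$$R_T=\tilde{\mathcal O}\big(A_T+A_T^{1/(d+1)}H_T^{d/(d+1)}\big).$$

Under Assumption 3 this is sublinear even when $n_t=1$, that is, with two candidates per round.

For comparison, the proof in [10] gives $\tilde{\mathcal O}(A_T+H_T)$ for GP-UCB. No rule with $x_t\in\mathcal X_t$ can avoid the term $H_T$. Indeed, take $\Delta(x)=c\sum_ix^{(i)}$, where $x^{(i)}$ are the coordinates of $x$. With probability at least $1/2$ the grid misses $[0,(2n_t)^{-1/d}]^d$, so $\mathbb E R_T\ge cH_T$. Theorem 10 improves on this barrier whenever $H_T$ exceeds $A_T$ by a power of $T$.

## 5 Conclusion

Whether random grid search is sufficient depends on the acquisition function. UCB and TS pay the discretization error once. EI pays an additional factor $\sqrt{\gamma_T}$, and for Matérn kernels this can make its regret linear. Keeping the incumbent among the candidates removes the factor.

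Our results are asymptotic, use fixed hyperparameters, and concern cumulative rather than simple regret. The lower bounds do not cover noisy RKHS objectives with $\nu\le d/2$ or with uninflated variance. In the Bayesian model we prove failure below $a^*$, and leave open whether standard EI succeeds for every $a>a^*$.

## A Proofs of the Theoretical Statements

### A.1 Standard Facts and Key Lemmas

Write $\|\cdot\|$ for the RKHS norm and $s_t=\sigma_{t-1}(x_t)$. The spectral density of $k$ satisfies $S(w)\asymp(1+|w|)^{-2\nu-d}$, and $\mathcal H_k$ is the restriction of $H^{\nu+d/2}(\mathbb R^d)$ to $\mathcal X$, with an equivalent norm [6, 22]. In particular, $\mathcal H_k$ contains all smooth functions, and each $g\in\mathcal H_k$ is $C\|g\|$-Lipschitz.

We use the variational formula (see [19])
$$\sigma_t(x)=\sup_{g\ne0}\frac{|g(x)|}{\big(\|g\|^2+\tau^{-1}\sum_{i\le t}g(x_i)^2\big)^{1/2}}.\tag{1}$$
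It shows that adding data cannot increase the variance. Taking $g=k(x,\cdot)$ gives
$$(1+t/\tau)^{-1/2}\le\sigma_{t-1}(x)\le1.\tag{2}$$
We also use $\sum_{t\le T}\log(1+s_t^2/\tau)=\log\det(I+K_T/\tau)$, which implies $\sum_{t\le T}s_t^2\le C\gamma_T$ [14].

Let $h_t=\max_{x\in\mathcal X}\min_{z\in\mathcal X_t}|x-z|$ be the fill distance. Splitting $\mathcal X$ into $j^d$ equal cubes gives
$$\mathbb P(h_t>1/j)\le j^d\exp(-n_t/j^d).\tag{3}$$

**Lemma 11.** *For each cube $Q$ of side $h$, there is a bounded linear map $P_Q$ from $\mathcal H_k$ to the polynomials of degree at most $p=\lfloor\nu\rfloor$ such that $|g-P_Qg|\le Ch^\nu\|g\|$ on $Q\cap\mathcal X$.*

*Proof.* Write $g(x)=\int e^{iw\cdot x}\tilde g(w)S(w)\,dw$, where $g\mapsto\tilde g$ is a linear isometry into $L^2(S)$. For $|w|\le1/h$, replace $e^{iw\cdot x}$ by its Taylor polynomial of degree $p$ at the center of $Q$. For $|w|>1/h$, replace it by zero. Let $P_Qg$ be the real part of the result. By Cauchy–Schwarz, the squared error is at most $\|g\|^2$ times
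$$\int_{|w|>1/h}S(w)\,dw+C\int_{|w|\le1/h}(h|w|)^{2p+2}S(w)\,dw\le Ch^{2\nu},$$
because $p+1>\nu$. ∎

The next lemma limits how often a region can be queried while its variance stays large.

**Lemma 12.** *We have $\gamma_T\le CT^{1-2\theta}$. Moreover, for any queries, any cube $Q$ of side $r$, any $u>0$ and any $T\ge2$,*
$$\#\{t\le T:x_t\in Q,\ s_t\ge u\}\le C\big(u^{-2}\log T+r^du^{-1/\theta}\big).$$

*Proof.* Let $K$ be the Gram matrix of $m$ points of $Q\cap\mathcal X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $m_0=\binom{p+d}{d}$, and split $Q$ into $j^d$ equal cubes. By Lemma 11 and the Riesz theorem, some subspace of dimension at most $m_0j^d$ is within $C(r/j)^\nu$ of every $k(x,\cdot)$ with $x\in Q\cap\mathcal X$.

Hence $K$ is the sum of a matrix of rank at most $m_0j^d$ and a positive semidefinite matrix of trace at most $Cm(r/j)^{2\nu}$. Weyl's inequality gives $\lambda_{2m_0j^d}\le Cmr^{2\nu}j^{-2\nu-d}$. Therefore $\lambda_i\le Cmr^{2\nu}i^{-1/(1-2\theta)}$ for $i\ge2m_0$. Using $\lambda_i\le m$ for the other eigenvalues and comparing the sum with an integral,
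$$\log\det(I+K/\tau)\le C\log(1+m)+C(mr^{2\nu})^{1-2\theta}.$$
Taking $Q=\mathcal X$ bounds $\gamma_T$.

Now let $m$ be the count in the statement. We may assume $u\le1$. Deleting all other rounds does not decrease the variances at these $m$ queries, so
$$mu^2\le C\log T+C(mr^{2\nu})^{1-2\theta}.$$
Solve for $m$ according to which term is larger, using $2\nu(1-2\theta)=2\theta d$. ∎

**Lemma 13.** *There are constants $c,C,h_0>0$ such that the following hold.*

*(i) If $t\le T$ and $h_t\le cT^{-1/(2\nu+d)}$, then some $\bar x\in\mathcal X_t\cap[1/2,1]^d$ has $\sigma_{t-1}(\bar x)\ge cT^{-\theta}$.*

*(ii) If $h_t\le h_0$, then for each $x\in\mathcal X$ some $x'\in\mathcal X_t$ satisfies $|x'-x|\le Ch_t$ and $\sigma_{t-1}(x)\le C\sigma_{t-1}(x')+Ch_t^\nu$.*

*Proof.* (i) Split $[1/2,1]^d$ into $j^d$ equal cubes, where $j=\lceil T^{1/(2\nu+d)}\rceil$. The interior of one of them contains at most $T/j^d\le T^{2\theta}$ past queries. Rescale a fixed smooth bump to obtain $0\le g\le1$ supported in that interior and equal to one on the concentric cube of half the side. Then $\|g\|^2\le Cj^{2\nu}\le CT^{2\theta}$. The smaller cube contains a candidate, and (1) gives the claim.

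(ii) We use local polynomial reproduction [22, Theorem 3.14]. It states that, for $h_t\le h_0$, there are weights $u_z$ on the candidates within $Ch_t$ of $x$ such that $\sum|u_z|\le C$ and $\sum u_zP(z)=P(x)$ for every polynomial $P$ of degree at most $p$. With Lemma 11, this gives $|g(x)|\le C\max_z|g(z)|+Ch_t^\nu\|g\|$. Apply (1), and let $x'$ have the largest variance among these candidates. ∎

We call a run *calibrated up to $T$* if, for every $2\le t\le T$, the inequality $|f-\mu_{t-1}|\le\beta_T\sigma_{t-1}$ holds at all candidates of round $t$ and at all past queries. In the RKHS model this is true on $\mathcal E$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$b_T=2\beta_T+\omega_T\Big(1+\sqrt{\log(1+T/\tau)}\Big).$$

**Lemma 14.** *For arbitrary candidate sets, a run calibrated up to $T$ has the following properties for $2\le t\le T$.*

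*(i) For GP-EI and GP-PI, every candidate $x$ satisfies*
$$\frac{\xi_t-f(x_t)}{s_t}\le\frac{(\xi_t-f(x))_+}{\sigma_{t-1}(x)}+b_T.$$

*(ii) For GP-EI there are numbers $J_t\ge0$, with $\sum_{t=2}^TJ_t\le\max\Delta+\beta_T$, such that every candidate $x$ with $f(x)\le\mu_{t-1}(x)+\zeta\omega_t\sigma_{t-1}(x)$ satisfies*
$$\Phi(-\zeta)\,(f(x)-\xi_t)_+\le J_t+b_Ts_t.$$

*Proof.* (i) For GP-EI, put $z(x)=(\xi_t-\mu_{t-1}(x))/(\omega_t\sigma_{t-1}(x))$. Then $\alpha_t(x)=\omega_t\sigma_{t-1}(x)\psi(z(x))$, where $\psi(z)=\int_0^\infty v\,\varphi(v+z)\,dv$ is positive and decreasing. For $z,u\ge0$, comparing integrands gives $\psi(z+u)\le e^{-u^2/2}\psi(z)$.

Suppose that $z(x_t)=z(x)_++u$ with $u\ge0$. Since $x_t$ maximizes $\alpha_t$ and $s_t\le1$,
$$\sigma_{t-1}(x)\,\psi(z(x)_+)\le s_t\,\psi(z(x_t))\le e^{-u^2/2}\psi(z(x)_+).$$
By (2), $u^2\le\log(1+T/\tau)$. So in all cases $z(x_t)\le z(x)_++\sqrt{\log(1+T/\tau)}$. Multiply by $\omega_t$ and replace $\mu_{t-1}$ by $f$ on each side, at a total cost of $2\beta_T$. For GP-PI, make the same replacement in the inequality that defines $x_t$.

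(ii) Let $L_t=\max_{i<t}(f(x_i)-\beta_Ts_i)$ and $J_t=L_{t+1}-L_t$. The sum of the $J_t$ telescopes to at most $\Delta(x_1)+\beta_T$. Calibration and $\sigma_{t-1}(x_i)\le s_i$ give $\xi_t\ge L_t$ for each of the three incumbents. Hence $f(x_t)-\xi_t\le J_t+\beta_Ts_t$, and
$$\alpha_t(x_t)\le(\mu_{t-1}(x_t)-\xi_t)_++\omega_ts_t\le J_t+b_Ts_t.$$
Restricting the expectation that defines $\alpha_t(x)$ to $\{Z\ge\zeta\}$ gives $\alpha_t(x)\ge\Phi(-\zeta)(f(x)-\xi_t)_+$. Finally, $\alpha_t(x)\le\alpha_t(x_t)$. ∎

### A.2 Counting Near-Optimal Queries

All three lower bounds follow from one lemma. Fix $a\ge1$, $q>0$, $\eta>0$ and $0<c_0\le1\le C_0$. The objective and a number $D\in(0,1]$ may depend on $T$. Define
$$\ell=(T^a\log T)^{-q/d},\qquad\kappa=\frac dq-\frac1\theta,\qquad\rho_0=\frac{c_0D}2,\qquad\zeta=(\log T)^{1/4},$$
$$F(\Lambda,\rho)=\Lambda^2\ell^{-2}\log T+\Lambda^{1/\theta}\sum_{j\ge0:\ 2^j\ell\le\rho}(2^j\ell)^\kappa .$$
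The level $\ell$ is slightly below the gap of the best point in a typical grid. Let $x_t^\circ$ be the point of $\mathcal X_t$ nearest to $x^*$. We use the following conditions, for large $T$.

- **(C1)** $c_0\min\{|x-x^*|^q,D\}\le\Delta(x)\le C_0|x-x^*|^q$ on $\mathcal X$, and $\Delta\le C_0D$ on $[1/2,1]^d$.
- **(C2)** $\ell\le\rho_0$ and $F(DT^\theta,\rho_0)=\mathcal O(T)$.
- **(C3)** The run is calibrated up to $T$, and $b_T\le DT^{\theta-\eta}$.
- **(C4)** The number $U_T$ of rounds $t\le T$ with $f(x_t^\circ)>\mu_{t-1}(x_t^\circ)+\zeta\omega_t\sigma_{t-1}(x_t^\circ)$ is $o(T/(\log T)^{a+1})$.

**Lemma 15.** *Suppose that (C1) and (C2) hold. For random grid GP-EI and GP-PI there are events $\mathcal G_T$ with $\sum_T\mathbb P(\mathcal G_T^c\mid f)<\infty$ on which (C3) and (C4) imply*
$$\#\{t\le T:\Delta(x_t)\le\rho\}\le o(T)+CF(DT^\theta,\rho)\qquad\text{for all }\ell\le\rho\le\rho_0.$$

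*Proof.* **Step 1: a deterministic count.** Put $\bar\Delta=\max\{\Delta,\ell\}$. For $\Lambda>0$ and $\ell\le\rho\le\rho_0$, we claim that
$$\#\{t\le T:\Delta(x_t)\le\rho,\ s_t\ge\bar\Delta(x_t)/\Lambda\}\le CF(\Lambda,\rho).\tag{4}$$
Group these rounds according to $r\le\bar\Delta(x_t)<2r$, where $r=2^j\ell\le\rho$. Since $\rho<c_0D$, condition (C1) places each group in a cube of side $Cr^{1/q}$. By Lemma 12, the group has at most $C(\Lambda^2r^{-2}\log T+\Lambda^{1/\theta}r^\kappa)$ rounds. Summing over $j$ proves (4).

**Step 2: the random grids.** Let $I$ be the set of rounds with $T/\log T\le t\le T$. Call a round *lagging* if $\xi_t<f^*-\ell$, and *lucky* if $C_0|x_t^\circ-x^*|^q\le\ell/2$.

For $r\le1$, the points of $\mathcal X$ within $r$ of $x^*$ have volume between $r^d$ and $(2r)^d$. Hence, given $f$ and the past, a round of $I$ is lucky with probability at least $c(\log T)^{-a-1}$. By (C1), it has a candidate with gap below $2\ell$ with probability at most $C/\log T$. Let $\mathcal G_T$ be the event that:

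- (a) every round of $I$ satisfies the hypothesis of Lemma 13(i);
- (b) at most $CT/\log T+T^{2/3}$ rounds of $I$ have a candidate with gap below $2\ell$;
- (c) within $I$, $\#\{\text{lagging and lucky}\}\ge c(\log T)^{-a-1}\,\#\{\text{lagging}\}-T^{2/3}$.

By (3) and $a\ge1$, part (a) fails with probability at most $CT^2\exp(-cT^{2\theta}/\log T)$. Whether a round is lagging is determined before its grid is drawn. The Azuma–Hoeffding inequality therefore shows that (b) and (c) each fail with probability at most $\exp(-T^{1/3}/2)$. These bounds are summable. From now on we work on $\mathcal G_T$.

**Step 3: the incumbent rarely lags.** GP-PI has no lagging rounds, so consider GP-EI. Discard the $U_T$ rounds in (C4). Also discard the rounds with $J_t>b_Ts_t$. By (2) and the bound on $\sum J_t$, there are $\mathcal O(\sqrt T)$ of these.

Take a remaining round that is lagging and lucky, and let $v_t=f^*-\xi_t>\ell$. Then $f(x_t^\circ)-\xi_t\ge v_t/2>0$. The two parts of Lemma 14, applied to $x_t^\circ$, give
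$$\xi_t-f(x_t)\le b_Ts_t,\qquad v_t\le\frac{4b_Ts_t}{\Phi(-\zeta)}.$$
Since $\Delta(x_t)=v_t+\xi_t-f(x_t)$ and $\ell<v_t$, we obtain $s_t\ge\bar\Delta(x_t)/\Lambda$ with $\Lambda=5b_T/\Phi(-\zeta)$.

We have $\Phi(-\zeta)=T^{-o(1)}$, so (C3) gives $\Lambda\le T^{-\eta/2}DT^\theta$ for large $T$. As $1/\theta>2$, condition (C2) gives $F(\Lambda,\rho_0)=\mathcal O(T^{1-\eta})$. By (4), only $\mathcal O(T^{1-\eta})$ of these rounds have $\Delta(x_t)\le\rho_0$. The others have $s_t\ge\rho_0/\Lambda\ge cT^{\eta/2-\theta}$, and Lemma 12 with $Q=\mathcal X$ bounds their number by $\mathcal O(T^{1-\eta})$ as well.

By (c) and (C4), the number of lagging rounds in $I$ is at most
$$C(\log T)^{a+1}\big(U_T+T^{2/3}+T^{1-\eta}\big)=o(T).$$

**Step 4: the other rounds.** By Step 3 and (b), all but $o(T)$ rounds lie in $I$, are not lagging, and have $\Delta(x_t)\ge2\ell$. Take such a round with $\Delta(x_t)\le\rho$, and put $e_t=(\xi_t-f^*)_+$. Then
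$$\xi_t-f(x_t)\ge e_t+\Delta(x_t)/2.$$
The candidate $\bar x$ of Lemma 13(i) satisfies $(\xi_t-f(\bar x))_+\le e_t+C_0D$. Lemma 14(i) and (C3) now yield
$$\frac{e_t+\Delta(x_t)/2}{s_t}\le C(e_t+D)T^\theta.$$
Because $\Delta(x_t)\le D$, the ratio $(e_t+\Delta(x_t)/2)/(e_t+D)$ is at least $\Delta(x_t)/(2D)$. Thus $s_t\ge\bar\Delta(x_t)/(CDT^\theta)$, and (4) completes the proof. ∎

### A.3 Lower Bounds

In the RKHS model on $\mathcal E$, the run is calibrated, and $U_T=0$ as soon as $\zeta\ge1/\omega$. By Lemma 12,
$$b_T=\tilde{\mathcal O}(1)\ \text{ if }R=0,\qquad b_T=\tilde{\mathcal O}(T^{1/2-\theta})\ \text{ if }R>0.\tag{5}$$
Note that $\nu>d/2$ is equivalent to $1/2-\theta<\theta$.

**Proof of Theorem 4.** We may assume $c_0\le1\le C_0$. Take $D=1$, so that (C1) holds. The condition $a<a^*/q$ means $2\theta+2aq/d<1$, and the condition $q<d\theta$ means $\kappa>0$. Hence
$$F(T^\theta,\rho)\le o(T)+CT\rho^\kappa,$$
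which gives (C2). Condition (C3) follows from (5) and Assumption 3, for a small $\eta$.

By the Borel–Cantelli lemma, $\mathcal G_T$ holds for all large $T$ almost surely. Lemma 15 then proves the stated bound for $\rho\le\rho_0$, and enlarging $C$ covers $\rho>\rho_0$. Choosing $\rho$ with $C\rho^\kappa\le1/2$ gives $\liminf R_T/T\ge\rho/2$. ∎

**Proof of Theorem 5.** Since $\nu>1$, the prior is a centered Gaussian measure on $C^1(\mathcal X)$. The support of such a measure is the closure of its RKHS [16, Lemma 5.1], so it contains $-\sum_ix^{(i)}$. Therefore the event $\mathcal A$ that all partial derivatives of $f$ lie in $[-2,-1/2]$ on $\mathcal X$ has positive probability.

On $\mathcal A$ we have $x^*=0$ and $|x|/2\le\Delta(x)\le2d|x|$. As noted after Theorem 4, $a^*>1$ implies $d\theta>1$. So (C1) and (C2) hold with $q=D=1$, as in the preceding proof.

We verify (C3) and (C4) almost surely under the full Bayesian law, taking $x_t^\circ$ to be the candidate nearest to $0$. Given the past and $\mathcal X_t$, the standardized error
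$$W_t(x)=\frac{f(x)-\mu_{t-1}(x)}{\sigma_{t-1}(x)}$$
is standard normal at each candidate and each past query.

There are $\mathcal O(t^a)$ such points, and at each one $|W_t|>\sqrt{2(a+2)\log t}$ has probability at most $2t^{-a-2}$. By Borel–Cantelli, the run is calibrated up to every $T\ge2$ with $\beta_T=V\sqrt{\log T}$, for an almost surely finite $V$. This $\beta_T$ enters only the analysis, since $\omega_t=1$. Thus (C3) holds.

Next, let $E_t=\{W_t(x_t^\circ)>(\log t)^{1/4}\}$. Since $\mathbb P(E_t)\le e^{-\sqrt{\log t}/2}$, the series $\sum_t\mathbf 1_{E_t}(\log t)^{a+1}/t$ has finite expectation. Kronecker's lemma gives $\sum_{t\le T}\mathbf 1_{E_t}=o(T/(\log T)^{a+1})$ almost surely. This sum is at least $U_T$, so (C4) holds.

Applying Lemma 15 conditionally on $f$ gives $\liminf R_T/T>0$ almost surely on $\mathcal A$. Fatou's lemma completes the proof. ∎

**Proof of Theorem 7.** Take $q=1$ and
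$$D=\frac{\min\{1,\ T^{1/2-\theta}\ell\}}{\log T}\ \ge\ \frac{T^{-(a-a^*)_+/d}}{(\log T)^2}.$$
Fix a smooth function $0\le\chi\le1$ that equals one for $|x|\le1/4$ and zero for $|x|\ge1/2$. Define
$$f(x)=2c_1d-c_1\big(\chi(x)+D\big)\sum_{i=1}^dx^{(i)}.$$
This objective has a slope of constant order at $x^*=0$, and a gap of order $D$ on $[1/2,1]^d$. It is nonnegative, and $\|f\|\le B$ for a small $c_1\in(0,1]$ that does not depend on $D$. Condition (C1) holds with $c_0=c_1/4$ and $C_0=2d$.

We have $D/\ell\to\infty$, so $\ell\le\rho_0$ for large $T$. We claim that $F(DT^\theta,\rho_0)=o(T)$. Its first term is at most $T/\log T$. Its second term is $TD^{1/\theta}$ times a sum of $\mathcal O(\log T)$ terms, and there are two cases.

- If $\kappa\ge0$, each term is at most one and $D^{1/\theta}\le(\log T)^{-2}$. The total is $\mathcal O(T/\log T)$.
- If $\kappa<0$, the total is at most $CT(D/\ell)^{1/\theta}\ell^d\log T\le CT^{1+d/(2\nu)-a}$. In this case $d<1/\theta\le2+d/2$, so $d<4\le2\nu$. Since $a\ge1$, the total is $o(T)$.

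This proves the claim and (C2). Next,
$$DT^\theta\ge\min\{T^\theta,T^{1/2-a/d}\}/(\log T)^2.$$
By (5), Assumption 3 and $a<\bar a$, this exceeds $b_T$ by a power of $T$, so (C3) holds on $\mathcal E$. On $\mathcal E\cap\mathcal G_T$, Lemma 15 shows that all but $o(T)$ rounds have gap greater than $c_0D/2$. Hence $R_T\ge cDT$. ∎

### A.4 Upper Bounds

We work on $\mathcal E$. The first round costs at most $2B$, and for $t\ge2$ we write
$$\Delta(x_t)=(f^*-\xi_t)+(\xi_t-f(x_t)).$$
For GP-EI, put $G_t=(f(x_t^\circ)-\xi_t)_+$. Lemma 14(ii) with $\zeta=1/\omega$ and Cauchy–Schwarz give
$$\sum_{t=2}^TG_t\le C\Big(B+\beta_T+b_T\sum_{t\le T}s_t\Big)=\tilde{\mathcal O}(A_T).\tag{6}$$

**Proof of Theorem 6.** For GP-EI, the Lipschitz property gives $f^*-\xi_t\le Ch_t+G_t$. For GP-PI, $f^*-\xi_t=0$.

A round with $h_t>\min\{h_0,1,1/\beta_T\}$ has $\Delta(x_t)\le2B\le C\beta_Th_t$. In any other round, we claim that some candidate $x'$ satisfies
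$$\xi_t-f(x')\le Ch_t+C\beta_T\sigma_{t-1}(x').$$
If $\xi_t\le f^*$, take $x'=x_t^\circ$. Otherwise $\xi_t=\mu_{t-1}(x_t^+)\le f(x_t^+)+\beta_T\sigma_{t-1}(x_t^+)$. Take the point $x'$ that Lemma 13(ii) gives for $x_t^+$, and use the Lipschitz property and $\beta_Th_t^\nu\le\beta_Th_t^2\le h_t$. This proves the claim.

Lemma 14(i) and (2) now give $\xi_t-f(x_t)\le C(b_T+\sqrt t\,h_t)s_t$. Summing, and using (6) and Cauchy–Schwarz,
$$R_T\le\tilde{\mathcal O}(A_T)+C\beta_T\sum_{t\le T}h_t+C\Big(\gamma_T\sum_{t\le T}t\,h_t^2\Big)^{1/2}.$$
By (3), with probability at least $1-\delta$ we have $h_t\le C(t^{-a}\log T)^{1/d}$ for all $t\le T$. Then $\sum h_t$ and $(\sum th_t^2)^{1/2}$ are both $\tilde{\mathcal O}(1+T^{1-a/d})$. Since $\beta_T=\mathcal O(\sqrt{\gamma_T})$, the theorem follows. ∎

**Proof of Theorem 10.** The point $x_t^+$ is now a candidate, and $\xi_t-f(x_t^+)\le\beta_T\sigma_{t-1}(x_t^+)$. Lemma 14(i) gives $\xi_t-f(x_t)\le2b_Ts_t$, and these bounds sum to $\tilde{\mathcal O}(A_T)$.

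It remains to sum $v_t=(f^*-\xi_t)_+$. This quantity is determined before $\mathcal X_t$ is drawn, and $0\le G_t\le v_t\le2B+\beta_T$. By the Lipschitz property, $G_t\ge v_t/2$ whenever $\mathcal X_t$ has a point within $cv_t$ of $x^*$. Given the past, this has probability at least $c\min\{1,n_tv_t^d\}$. By the Azuma–Hoeffding inequality and (6), outside a further event of probability $\delta$,
$$\sum_{t=2}^Tv_t\min\{1,n_tv_t^d\}\le C\sum_{t=2}^TG_t+C\beta_T\sqrt{T\log(1/\delta)}=\tilde{\mathcal O}(A_T).$$
The rounds with $n_tv_t^d\ge1$ therefore contribute $\tilde{\mathcal O}(A_T)$ to $\sum v_t$. Over the remaining rounds, Hölder's inequality gives
$$\sum v_t\le\Big(\sum n_tv_t^{d+1}\Big)^{\frac1{d+1}}\Big(\sum n_t^{-1/d}\Big)^{\frac d{d+1}}=\tilde{\mathcal O}\big(A_T^{1/(d+1)}H_T^{d/(d+1)}\big).\qquad∎$$
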